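# Multi-Step OLion with Exact Orthogonalization: Superpolynomial Plateaus and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The OLion optimizer orthogonalizes its update signal and then takes entrywise signs. This is one round of alternating projection toward the Hadamard matrices, and the authors of OLion propose multi-step solvers as a direction for improvement. We give worst-case lower bounds for the most direct such solver, which repeats the round with exact polar factors. Progress is measured by the cosine between an iterate and its polar factor. For a $d\times d$ sign matrix, this score lies between $d^{-1/2}$ and $1$.

For infinitely many $d$, we construct an open set of inputs on which the score stays at $O(d^{-1/2})$ for $2^{\Omega(d^{1/6})}$ rounds and then reaches an absolute positive constant in a single round. We also show that distinguishing a final score of $O(d^{-1/2})$ from one of $\Omega(1)$ is PSPACE-complete. Both results follow from a simulation of polynomial-space computation by this parameter-free iteration. They rely on very small entries of the polar factor and do not cover a fixed number of Newton–Schulz steps.

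## 1 Introduction

Muon replaces a matrix update by its polar factor, and Lion replaces it by its signs. OLion, due to Wang, Shen and Zhang [1], composes the two operations:

$$\mathcal T(G)=\operatorname{sign}(\mathcal O(G)).$$

Up to scaling, these are the projections onto the orthogonal matrices and onto the sign matrices. The two sets meet in the Hadamard matrices, called the *Hadamard ideal* in [1]. OLion performs each projection once, and the first open direction in [1] is to use richer or multi-step intersection solvers.

Repeating $\mathcal T$ is an attractive choice. It has no step size, its agreement with an orthogonal matrix never decreases, and it always terminates. Its potential function is bounded by $d^{3/2}$, and every nontrivial round changes an entry by at least one. These facts suggest that it might terminate quickly, or at least make most of its progress early.

*How many rounds are needed to obtain the improvement that alternating projection eventually delivers?*

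We show that superpolynomially many rounds can be necessary. Almost all of the improvement can arrive in one round, after a long plateau at the worst possible order of quality. Predicting whether that round ever arrives is as hard as any polynomial-space computation.

The difficulty in building an example is that $\mathcal T$ has no weights or data in which to store a program. Every entry of the matrix is recomputed in every round. The input must therefore preserve its own program, while allowing selected entries to respond to exponentially small signals.

**Contributions.** First, we embed a simple model of computation in the iteration of $\mathcal T$ on nonsingular square sign matrices. Second, we attach an amplifier through which one output bit changes the score by a factor of order $\sqrt d$. Third, we deduce a plateau of $2^{\Omega(d^{1/6})}$ rounds for infinitely many $d$. Finally, we prove that the final score is PSPACE-hard to approximate within a small constant times $\sqrt d$, although a factor $\sqrt d$ is trivial. All statements concern the exact polar factor.

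## 2 Related Work

### 2.1 Sign updates and orthogonalization

**Descent properties.** The analysis in [1] treats one application of $\mathcal T$ under a diagonal-isotropy assumption. Smirnova and Kravatskiy [2] give a $4\times4$ gradient for which the resulting step ascends. Kim, Ozkara and Park [3] show that, in dimension at least five, no finite composition containing both operations is a linear minimization oracle. These results concern alignment with the gradient. We study progress toward the intersection itself.

**Almost Hadamard matrices.** Banica, Collins and Schlenker [4] and Banica, Nechita and Życzkowski [5] study local maxima of the entrywise $\ell_1$ norm on the orthogonal group. The polar factor of a nonsingular sign matrix fixed by $\mathcal T$ is such a maximum. Their basic example $2J/d-I$, where $J$ is the all-ones matrix, already shows that fixed points can be poor. Our amplifier starts from a tensor power of this example.

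### 2.2 Worst-case complexity of monotone iterations

**Long transients and simulation.** Symmetric threshold networks can have exponentially long transients [6]. Orponen [7] uses a counter to make them simulate polynomial-space machines. For $k$-means, Vattani [8] proves an exponential lower bound, and Roughgarden and Wang [9] prove PSPACE-completeness. We borrow from this literature the use of geometrically separated weights and of a counter that drives a computation.

**Block constructions.** Our method of preserving the program adapts the use of mutually orthogonal rank-one sign blocks in constructions of weighing and Hadamard matrices [10].

**Positioning of this work.** In [6–9], the hard instance is stored in fixed weights or data points. Here it is stored entirely in the evolving state. We know of no earlier superpolynomial lower bound or complexity classification for iterating $\mathcal T$.

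## 3 Preliminaries

**Notation.** If $S=U\Sigma V^\top$ is the compact singular value decomposition, then $\mathcal O(S)=UV^\top$. As in [1], $\operatorname{sign}(0)=0$. A *sign matrix* has all entries in $\{\pm1\}$. We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Characters of a vector space over $\mathbb F_2$ are regarded as mutually orthogonal sign vectors. Unless stated otherwise, implicit constants are absolute.

**The iteration and its score.** For $G\in\mathbb R^{d\times d}$, define

$$S_0=G,\qquad S_{t+1}=\mathcal T(S_t),\qquad h(S)=\frac{\|S\|_*}{d^{3/2}}.$$

Thus $S_1$ is the OLion direction. For a sign matrix, $h(S)$ is the cosine between $S$ and $\mathcal O(S)$. Since $\|S\|_F=d$,

$$d^{-1/2}\le h(S)\le1,$$

and $h(S)=1$ exactly when $S$ is a Hadamard matrix.

**Termination.** If $S$ has entries in $\{0,\pm1\}$ and $Q=\mathcal O(S)$, then

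$$\|S\|_*=\langle Q,S\rangle\le\|Q\|_1=\langle Q,\mathcal T(S)\rangle\le\|\mathcal T(S)\|_*. \tag{1}$$

When equality holds throughout, $\mathcal T(S)$ agrees with $S$ wherever it is nonzero. Each nontrivial round therefore increases the nuclear norm, or preserves it and shrinks the support. The iteration reaches a fixed point $S_\infty$ within $3^{d^2}$ rounds.

**Iterated circuits.** An *instance* consists of a Boolean circuit $F$ with equally many inputs and outputs, an input $z$, and an integer $m\ge1$ in unary. We use NAND gates and fan-out at most two, require outputs to be gates, and let $L$ count the inputs and gates. The instance is *positive* if the first bit of $F^{2^m}(z)$ is true. Deciding this is PSPACE-complete: take $F$ to perform one step of a polynomial-space machine and to fix its halting configurations.

## 4 Construction: Computing with Signs and Polar Factors

### 4.1 The building blocks

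**Programs.** A *program* consists of Boolean variables and rules. A rule has at most three literals as premises and one literal as its conclusion, all on distinct variables. Each rule has a positive integer *rank*, and rules sharing a variable have different ranks. A rule is *active* when its premises hold.

All variables update simultaneously. Each consults the active rule of smallest rank that mentions it. If the variable occurs in that rule's conclusion, it takes the prescribed value. If it occurs in a premise, or no active rule mentions it, it keeps its value.

**Lemma 4.1 (A long computation).** *Given an instance and a power of four $k\ge(m+L)^2$, one can construct in time polynomial in $k$ a program, an initial state and $k$ designated signal variables with the following properties.*

1. *Each variable occurs in $O(1)$ rules. The number of variables and the sum of all ranks are $O(k)$. Rules mentioning a signal have rank $O(1)$.*
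2. *For a negative instance, all signals remain false forever.*
3. *For a positive instance, all signals first become true at the same step $\tau\ge2^m$.*

*Proof.* See Appendix A.

**Rules as eigenvalue crossings.** A *gadget* has chain coordinates $y_0,\ldots,y_\ell$ and port coordinates $u_a$. There are $n\in\{1,2,3,4\}$ input ports, with $g_a=2$, and at most one target port, with $g_a=1$. Let $\Gamma$ be the symmetric matrix of the quadratic form

$$(4n-1)y_0^2+\sum_{i=0}^{\ell-1}(y_{i+1}-2y_i)^2+\sum_a\bigl(2u_a^2-2g_ay_0u_a\bigr). \tag{2}$$

Given signs $x_a$, let $X$ be diagonal, with $x_a$ at port $a$ and zeros on the chain.

**Lemma 4.2 (An exponentially weak gate).** *Let $\ell\ge3$. The matrix $\Gamma-X$ is nonsingular. It is positive definite unless every input has $x_a=1$. In that case it has exactly one negative eigenvalue. The corresponding unit eigenvector $v$ can be taken entrywise positive, and at every port*

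$$\frac{4^{-\ell}}{50}\le v_a^2\le64\cdot4^{-\ell}.$$

*Proof.* See Appendix B.

The polar factor of $\Gamma-X$ is thus either exactly $I$ or $I-2vv^\top$. The chain length determines how strongly the change is felt at the ports.

**Preserving the program.** Fix an integer $\Delta$ and a power of two $D\ge2$. Consider symmetric $p\times p$ matrices $M(x)$ with at most $\Delta$ nonzero entries per row. Some diagonal entries are *free* and hold signs, collected in $x$. All other entries are *fixed* multiples of $1/D$ in $[-\frac12,\frac12]$. Some zero positions may be *marked*, at most one in each row and column.

We replace each coordinate by a *cell* of $N$ coordinates.

**Lemma 4.3 (Freezing).** *Let $N$ be a power of two, sufficiently large in terms of $\Delta$ and $D$, with $|N-4p/3|\le\Delta$. One can construct in polynomial time a sign matrix $B(x)$ with $N\times N$ blocks $B_{ij}$ such that:*

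1. *A free block equals $M_{ii}(x)J$. All other blocks are independent of $x$.*
2. *If $M(x)$ is nonsingular, so is $B(x)$, and*
$$N\,\mathcal O(B(x))_{ij}(u,v)=\mathcal O(M(x))_{ij}+E_{ij}(u,v). \tag{3}$$
*Here $E_{ij}=0$ on free blocks, and $B_{ij}(u,v)E_{ij}(u,v)\ge1$ on fixed blocks.*
3. *Each marked block is $\chi\psi^\top$ for sign vectors $\chi,\psi$. After extension by zeros, these satisfy $B(x)\psi=N\chi$ and $B(x)^\top\chi=N\psi$.*

*Proof.* See Appendix C.

By (3), a fixed block reproduces itself whenever $|\mathcal O(M)_{ij}|<1$. A free block reads the sign of $\mathcal O(M)_{ii}$ without error, however small that entry is.

### 4.2 Complexity analysis of the iteration

The last component is a large block, which we call the *reservoir*. Its polar factor is nearly zero at most positions. When the signals become true, they write a pattern of large nuclear norm into it.

**Theorem 4.4 (Simulation with a gap).** *There are absolute rational constants $C_0,c_0>0$ and a polynomial-time algorithm that maps each instance to a $d\times d$ sign matrix $G$, with*

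$$d=\Theta\bigl((m+L)^6\bigr),\qquad C_0d^{-1/2}<c_0,$$

*whose iterates have the following properties.*

1. *For a negative instance, every $S_t$ is a nonsingular sign matrix with $h(S_t)\le C_0d^{-1/2}$.*
2. *For a positive instance, the same holds up to and including some time $\tau\ge2^m$, and $h(S_t)\ge c_0$ for all $t>\tau$.*

*Proof.* See Appendix D.

**Corollary 4.5 (A superpolynomial plateau).** *For infinitely many $d$, there are a time $\tau\ge2^{\Omega(d^{1/6})}$ and a nonempty open set of inputs in $\mathbb R^{d\times d}$ on which*

$$h(S_t)\le C_0d^{-1/2}\quad(1\le t\le\tau),\qquad h(S_{\tau+1})\ge c_0.$$

*This set can be chosen to contain an orthogonal matrix.*

*Proof.* Take a fixed circuit for the identity on one bit, let $z$ be true, and let $m$ grow. The resulting $G$ is nonsingular, and $\mathcal O(G)$ has no zero entry because $S_1$ is a sign matrix. By continuity of the polar factor, the nonsingular inputs with this same $S_1$ form an open set. It contains $G$ and $\mathcal O(G)$. ∎

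**Corollary 4.6 (Predicting the limit).** *Given a square sign matrix $G$, deciding whether $h(S_\infty)\ge c_0$ is PSPACE-complete. It remains so under the promise that either $h(S_\infty)\ge c_0$ or $h(S_\infty)\le C_0d^{-1/2}<c_0$.*

*Proof.* Theorem 4.4 gives hardness. For membership, note that $Q=\mathcal O(S)$ if and only if there are real matrices $P,R,Z$ with

$$P=R^\top R,\qquad P^2=S^\top S,\qquad QP=S,\qquad Q=ZP.$$

In that case $\|S\|_*=\operatorname{tr}P$. The existential theory of the reals is decidable in polynomial space [11]. We can therefore compute each round, detect the fixed point and test its score in polynomial space, storing only two iterates. ∎

**Discussion and interpretation.** The gap has the largest possible order, since the final score of a sign matrix always lies in $[d^{-1/2},1]$. In particular, any polynomial budget of rounds can lose a factor of order $\sqrt d$ against running the iteration to completion.

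Good conditioning of the input does not help. For the orthogonal input in Corollary 4.5, the spectral-spread parameter $\rho$ of [1] is zero, so the isotropy penalty in that paper's descent bound vanishes.

Very small polar entries are essential to the length of the plateau. Consider a variant on sign matrices that flips an entry only when the opposing polar entry has magnitude at least $\delta$. The argument in (1) shows that each nontrivial round gains at least $2\delta$ in nuclear norm. This variant stops after at most $d^{3/2}/(2\delta)$ nontrivial rounds. However, unless $\mathrm P=\mathrm{PSPACE}$, no deterministic polynomial-time substitute can always reproduce the final score of the exact iteration within a factor $o(\sqrt d)$.

The constants in the construction are very large. The results make no claim about typical training gradients, or about the difficulty of finding good sign matrices by other methods.

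## 5 Conclusion

Repeating OLion's two exact projections is a monotone procedure that always terminates, yet it can simulate any polynomial-space computation. Its score can remain within a constant factor of the minimum for $2^{\Omega(d^{1/6})}$ rounds and then move to within a constant factor of the maximum.

Three questions remain open. The first is the correct exponent between our lower bound and the upper bound $3^{d^2}$. The second is whether the number of rounds is polynomial for Gaussian inputs. The third is whether an equally long plateau can end at an exact Hadamard matrix.

## Appendix A: Proof of Lemma 4.1

We say that one rule *outranks* another if its rank is smaller. We build nested modules numbered $0,\ldots,m$. Module $i$ has a request variable $e_i$ and an acknowledgement variable $a_i$. Apart from the registers holding the circuit's data, its variables start false. We call this state *rest*.

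The surroundings of module $i$ will obey two conditions:

- They change $e_i$ only when $a_i=e_i$.
- They mention $a_i$ only as a premise, and only in rules that are inactive while $a_i\ne e_i$.

Under these conditions we prove the following claim by induction.

*After $e_i$ becomes true, the module applies $F$ exactly $2^i$ times and then makes $a_i$ true. After $e_i$ becomes false again, it returns to rest without changing the data, and is at rest as soon as $a_i$ is false. It changes nothing while $a_i=e_i$.*

**Step 1: Module zero.** Give each input and gate of $F$ a register, with the input registers initially holding $z$. We can evaluate $F$ and copy its outputs back to its inputs with $L'=O(L)$ instructions. Each instruction sets one literal, either unconditionally or conditionally on one literal of another register.

For example, $w=\operatorname{NAND}(u,v)$ is computed by clearing $w$, setting it if $\neg u$, and setting it if $\neg v$. Each register occurs in $O(1)$ instructions.

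Introduce variables $c_0=e_0,c_1,\ldots,c_{L'+1}=a_0$ and rules

$$c_t\Rightarrow c_{t+1},\qquad \neg c_t\Rightarrow\neg c_{t+1}\qquad(0\le t\le L').$$

Rules with smaller $t$ outrank those with larger $t$. Below all of them, place one rule for each instruction $t\in\{1,\ldots,L'\}$, with the additional premises $c_t$ and $\neg c_{t+1}$.

A change in $e_0$ travels along the $c_t$ at one position per step. On a rising pass, the additional premises of each instruction hold for exactly one step, in the correct order. No other active rule then mentions its target register. On a falling pass, no instruction is active. This proves the claim for $i=0$.

**Step 2: Doubling.** For $i\ge1$, write $s_0=e_i$ and $s_4=a_i$, and introduce $s_1,s_2,s_3$. Let $e^{(j)},a^{(j)}$ be the literals $e_{i-1},a_{i-1}$ for even $j$, and their negations for odd $j$. For $j=0,1,2,3$ in turn, list the two rules

$$s_j\Rightarrow e^{(j)},\qquad s_j\wedge e^{(j)}\wedge a^{(j)}\Rightarrow s_{j+1}.$$

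Then list the four resets $\neg s_0\Rightarrow\neg s_j$, for $1\le j\le4$. Each rule in this list outranks its predecessors and every rule of module $i-1$.

Suppose that $s_0,\ldots,s_j$ are true and the later ones are false, with $j\le3$. The ranking makes $e^{(j)}$ true and keeps it true. By induction, $a^{(j)}$ eventually becomes true. The second rule for $j$ then sets $s_{j+1}$, since no other active rule mentions that variable.

Thus $e_{i-1}$ changes only after an acknowledgement. Also, every new rule mentioning $a_{i-1}$ requires $a_{i-1}=e_{i-1}$. Both conditions on the surroundings of module $i-1$ hold.

When $s_4$ becomes true, module $i-1$ has completed two full cycles and is at rest. Nothing changes until $s_0$ becomes false. The resets then clear $s_1,\ldots,s_4$ simultaneously, while $e_{i-1}$ stays false. This proves the claim.

**Step 3: Broadcasting the answer.** Start with $e_m$ true. No rule changes it. Add a complete binary tree with $k$ leaves and all nodes initially false. Use the rules

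$$a_m\wedge(\text{first input register})\Rightarrow\text{root},\qquad \text{parent}\Rightarrow\text{child}.$$

The leaves are the signals. The first rule can become active only after the computation has finished, which takes at least $2^m$ steps. It does so exactly for positive instances.

A false node with a true parent is mentioned by only one active rule, and no rule makes a node false. Truth therefore spreads one level per step, regardless of the ranks.

Every rule shares variables with $O(1)$ others, so greedy coloring gives the tree rules valid ranks of size $O(1)$. Give the $O(m+L)$ module rules consecutive larger ranks in the required order. The sum of all ranks is $O(k+(m+L)^2)=O(k)$. ∎

## Appendix B: Proof of Lemma 4.2

**Step 1: Inertia.** Completing squares writes the form of $\Gamma-X$ as

$$s\,y_0^2+\sum_i(y_{i+1}-2y_i)^2+\sum_a(2-x_a)\Bigl(u_a-\frac{g_ay_0}{2-x_a}\Bigr)^2,$$

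where

$$s=4n-1-\sum_a\frac{g_a^2}{2-x_a}.$$

An input contributes $4$ or $4/3$ to the last sum, and a target contributes $1$ or $1/3$. If some input is $-1$, then $s\ge2/3$. If all inputs are $1$, then $-2\le s\le-1$. This proves nonsingularity and gives the number of negative eigenvalues.

**Step 2: The negative eigenvector.** Write its eigenvalue as $-\lambda$, with $\lambda>0$. The eigenvector equations are

$$u_a=\frac{g_ay_0}{2-x_a+\lambda},\qquad 2y_1=(4+s_\lambda+\lambda)y_0,$$

$$(5+\lambda)y_i=2y_{i-1}+2y_{i+1}\quad(1\le i<\ell),\qquad(1+\lambda)y_\ell=2y_{\ell-1}.$$

Here

$$s_\lambda=4n-1-\sum_a\frac{g_a^2}{2-x_a+\lambda}\ge s\ge-2.$$

If $y_0=0$, the whole vector vanishes. We may therefore set $y_0=1$, which gives $y_1\ge1$. The identity

$$2y_{i+1}-y_i=2(2y_i-y_{i-1})+\lambda y_i$$

shows inductively that every $y_i$ is positive and that $2y_{i+1}-y_i\ge2^i$. In particular, $y_\ell\ge2^{\ell-2}$.

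Next put $w_i=y_{i+1}-2y_i$. We have $w_{\ell-1}=-\lambda y_\ell<0$ and $w_{i-1}=2w_i-\lambda y_i$. All $w_i$ are therefore negative, so $y_i\le2^i$. From $y_1\le2$ we obtain $\lambda\le2$, and hence $1/5\le u_a\le2$.

The squared norm of this eigenvector lies between $4^{\ell-2}$ and $\frac43 4^\ell+20\le2\cdot4^\ell$. Normalizing gives the stated bounds. ∎

## Appendix C: Proof of Lemma 4.3

Implicit constants in this appendix depend on $\Delta$ and $D$. Index each cell by $\mathbb F_2^{\log_2N}$.

Each block will be its mean $M_{ij}$ plus an invertible map between two spans of nontrivial characters. We call the dimension of these spans the *width* of the block. Define $E_{ij}$ as $N$ times the polar factor of the mean-zero part. Free blocks have width zero.

**Step 1: Blocks with mean zero.** We use two types:

$$\chi(u)\psi(v),$$

$$\tfrac12\bigl(\chi_1(u)\psi_1(v)+\chi_1(u)\psi_2(v)+\chi_2(u)\psi_1(v)-\chi_2(u)\psi_2(v)\bigr).$$

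The characters are nontrivial, with $\chi_1\ne\chi_2$ and $\psi_1\ne\psi_2$. Both expressions take values in $\{\pm1\}$. Their widths are one and two, and they satisfy $E_{ij}=B_{ij}$ and $E_{ij}=\sqrt2B_{ij}$, respectively.

**Step 2: Blocks with a fixed nonzero mean.** Choose $\theta:\mathbb F_2^{\log_2D}\to\{\pm1\}$ with mean $2M_{ij}$. Let $\beta_0:\mathbb F_2^2\to\{\pm1\}$ be $-1$ at the origin and $1$ elsewhere. Its mean is $1/2$, and its other three Fourier coefficients are $-1/2$.

For an address $a\in\mathbb F_2^{\log_2D}$ and a list $y=(y_b)_b$ of $D$ elements of $\mathbb F_2^2$, define

$$\beta(a,y)=\theta(a)\beta_0(y_a)=\frac{\theta(a)}2+\sum_b\mathbf 1_{\{a=b\}}\theta(b)\Bigl(\beta_0(y_b)-\frac12\Bigr). \tag{4}$$

The term $\theta(a)/2$ and the $D$ summands have pairwise disjoint Fourier supports. Every nonzero Fourier coefficient of a summand has magnitude $1/(2D)$.

Let $\beta^\sharp=\sum_{\xi\ne0}\operatorname{sign}(\widehat\beta(\xi))\chi_\xi$. The sum in (4) contributes $2D\,\theta(a)(\beta_0(y_a)-\frac12)$ to $\beta^\sharp$. The first term contributes at most $D-1$ in absolute value. Consequently,

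$$\beta\beta^\sharp\ge2D\Bigl(1-\frac{\beta_0(y_a)}2\Bigr)-(D-1)\ge1.$$

The function $\beta$ has $O(1)$ input bits. Set $B_{ij}(u,v)=\beta(\pi u+\pi'v)$, where $\pi$ and $\pi'$ select that many coordinates. This block has mean $M_{ij}$ and width $O(1)$, and $E_{ij}(u,v)=\beta^\sharp(\pi u+\pi'v)$.

Use the same $\beta$ at $(i,j)$ and $(j,i)$. Since $N$ is large, the left coordinate sets can be disjoint within each block row, and the right coordinate sets within each block column.

**Step 3: Using every character once.** We need the widths in each block row and column to sum to $N-1$. Initially give every zero position width one. By symmetry, row $i$ and column $i$ then have the same deficit,

$$\delta_i=N-p+O(1)=p/3+O(1).$$

We remove the deficits by giving width two to suitable unmarked zero positions. Only $O(1)$ positions in each row and column are unavailable.

Write $\delta(I)=\sum_{i\in I}\delta_i$. By the integral max-flow min-cut theorem, a selection exists provided that, for all $I,I'\subseteq[p]$,

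$$\#\{\text{available positions in }I\times I'\}\ge\delta(I)+\delta(I')-\delta([p]).$$

If $|I'|\ge0.4p$, each row $i$ has at least $\delta_i$ available positions in $I'$, so the inequality holds. The case $|I|\ge0.4p$ is symmetric. If both sets are smaller, the right side is negative for large $p$. A flow computation therefore finds the selection.

Now distribute the unused nontrivial left characters in each block row among its zero positions, according to their widths. Do the same with the right characters in each block column.

**Step 4: The polar factor.** Use the normalized characters as bases in all cells. Up to row and column permutations, $B(x)$ is the direct sum of $NM(x)$ and the invertible mean-zero parts of the fixed blocks. Polar factors respect direct sums and orthogonal changes of basis. This proves nonsingularity and (3).

Each marked block is a one-dimensional summand with value $N$, which proves the last assertion. ∎

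## Appendix D: Proof of Theorem 4.4

Let $k$ be the smallest power of four that is at least $(m+L)^2$ and at least a sufficiently large absolute constant. Take the program from Lemma 4.1.

### D.1 Encoding the program in a real matrix

**Step 1: Rails and gadgets.** Add to each rule a private premise variable that is always true. Represent every variable by two signs, called *rails*, one for each of its literals. A rail equals $1$ when its literal holds. Write $x_a$ for the value of rail $a$.

Replace each rule by two gadgets of the same rank. The first has the premise rails as inputs and the conclusion rail as target. The second uses the complementary rails. Give each rail one further gadget, with that rail as its only input and no target. Its rank is one more than the largest other rank at that rail.

A gadget *fires with sign $\sigma$* if all its inputs equal $\sigma$. Because of the private premise, a rule's gadgets fire exactly when the rule is active, with signs $1$ and $-1$. The one-input gadgets always fire. A program step is therefore equivalent to the following update:

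> Each rail takes the sign of the firing gadget of smallest rank that touches it.

Give a gadget of rank $j$ chain length $6j$. The total chain length is $O(k)$.

Put $\kappa=(k-\sqrt k)/2$, which is divisible by $8192$ for large $k$. Choose $3\kappa/8192$ signals and call their negated rails the *control rails*. They equal $1$ until the signals become true. At that step they all become $-1$.

**Step 2: The matrix $M(x)$.** Fix a constant power of four $r$ exceeding the number of gadgets at any rail. Give each rail a copy of $\mathbb R^r$ with its normalized Sylvester–Hadamard basis. Reserve the constant basis vector $e_a$. Use distinct remaining basis vectors as the ports of the gadgets at that rail. Give each gadget its own chain coordinates.

On this space, let $P$ be the direct sum of:

- the matrices (2), one for each gadget;
- zero on $e_a$, for each control rail $a$;
- the scalar $2$ on every other unused basis vector.

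Let $X$ equal $x_aI$ on rail $a$ and zero on the chains. In standard coordinates, $P$ has $O(1)$ nonzero entries per row. They are multiples of $1/r$ of magnitude at most $19$.

With $H$ the symmetric Sylvester–Hadamard matrix of order $4096$, set

$$W=\frac1{64}\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad M(x)=(W\otimes P+I\otimes X)\oplus I.$$

Note that $W$ is symmetric, has zero diagonal and satisfies $W^2=I$. We call the coordinates of the last identity summand *padding*.

The first summand has order $O(k)$. Choose $q=C_1k$, with $C_1$ a constant power of two, so that this order and $3\kappa$ are both at most $q$. Pad to order

$$p=12r(q-1),\qquad\text{and put}\qquad N=16rq.$$

The diagonal entries on rails and padding are free, with the padding entries set to $1$. Lemma 4.3 applies with $D=64r$ and an absolute constant $\Delta$.

**Step 3: Its polar factor.** On the two eigenspaces of $W$, the first summand acts as $P+X$ and $-(P-X)$. Apply Lemma 4.2 to both $x$ and $-x$. It shows that $M(x)$ is nonsingular.

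For each firing gadget $j$, let $\sigma_j$ be its sign and $v_j$ its negative eigenvector. Let $\Pi$ project onto the span of these vectors and the control vectors $e_a$. Together they form an orthonormal family. Off the padding,

$$\mathcal O(M)=I\otimes\Bigl(\sum_{j\text{ firing}}\sigma_jv_jv_j^\top+\sum_{a\text{ control}}x_ae_ae_a^\top\Bigr)+W\otimes(I-\Pi). \tag{5}$$

Indeed, the matrices tensored with $I$ and $W$ are respectively the half-difference and half-sum of $\mathcal O(P+X)$ and $\mathcal O(P-X)$.

### D.2 The sign matrix

**Step 4: Groups of cells.** Partition the $p$ cells into $4(q-1)$ groups of size $r$ and $4(q-1)$ groups of size $2r$, as follows.

For each control rail and each of the $8192$ coordinates of $W$, the corresponding $r$ cells form a *control group*. There are $3\kappa$ of these. Call the other groups *plain*.

Place all remaining non-padding cells in plain groups of size $r$. They occupy at most $q$ groups. The number of plain groups of that size is even and at least $2q$. We can therefore pair all plain groups so that partners $A,A'$ have equal size and at least one consists entirely of padding. For a control group, put $A'=A$.

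For every plain group $A$, mark a perfect matching of positions in $A\times A'$. Both $M$ and $\mathcal O(M)$ vanish on $A\times A'$. Let $B(x)$ be the matrix supplied by Lemma 4.3.

For each group there are unit vectors $\mu_A,\nu_A$, independent of $x$ and supported on the cells of $A,A'$ respectively, such that

$$B\nu_A=Nx_A\mu_A,\qquad B^\top\mu_A=Nx_A\nu_A. \tag{6}$$

All their entries on those cells have magnitude $(|A|N)^{-1/2}$. For a plain group, concatenate and normalize the sign vectors of its marked blocks, and set $x_A=1$. For a control group of rail $a$, take both vectors constant and set $x_A=x_a$. In this case (6) follows from $Pe_a=0$, since each block $B_{ij}$ has all row and column means equal to $M_{ij}$.

**Step 5: The reservoir.** Let

$$Y=(J_q-2I_q)^{\otimes3},$$

with rows and columns indexed by $\mathbb F_q^3$. Choose distinct nonzero $\alpha_1,\ldots,\alpha_8\in\mathbb F_q$ and define

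$$\lambda_i(w)=w_1+\alpha_iw_2+\alpha_i^2w_3.$$

Any three of these forms are linearly independent. The *$i$-th family* consists of the $q-1$ characters $\chi\circ\lambda_i$, where $\chi$ is a nontrivial additive character of $\mathbb F_q$. These characters are distinct across all eight families. Each is nontrivial in all three coordinates, so it is an eigenvector of $Y$ with eigenvalue $-8$.

Assign the characters bijectively to the groups. Use the first four families for groups of size $r$, and the last four for groups of size $2r$.

The control groups receive particular characters. Write $k=4^s$, fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F_q\to\mathbb F_2^s\times\mathbb F_2^s$, and let $f(y,y')=(-1)^{y\cdot y'}$. Direct summation gives $\sum_\zeta f(\zeta)\chi_\zeta(\eta)=\sqrt k\,f(\eta)$. Hence $f$ equals $-1$ at exactly $\kappa$ points, all nonzero, and

$$\sum_{\zeta:f(\zeta)=-1}\chi_\zeta(\eta)=-\frac{\sqrt k}{2}f(\eta)\qquad(\eta\ne0). \tag{7}$$

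Give the control groups the $3\kappa$ characters $\chi_\zeta\circ\pi\circ\lambda_i$ with $f(\zeta)=-1$ and $i\le3$.

Let $\phi_A$ be the character of group $A$, normalized to unit length, and put $b_A=\sqrt{|A|Nq^3}$. Define

$$S(x)=\begin{pmatrix}B(x)&\sum_Ab_A\mu_A\phi_A^\top\\[2pt]\sum_Ab_A\phi_A\nu_A^\top&Y\end{pmatrix}. \tag{8}$$

The supports of the $\mu_A$ partition the cell coordinates, as do those of the $\nu_A$. Thus $S(x)$ is a sign matrix. Its order is

$$d=pN+q^3=\Theta(k^3),$$

and $q^3\le d\le2q^3$ for large $k$. Let $G$ be $S(x)$ at the initial state. All steps of the construction take polynomial time.

### D.3 The orbit

**Step 6: An exact formula.** By (6), the map $S(x)$ splits off one two-dimensional summand for each group. From the basis $(\nu_A,\phi_A)$ to the basis $(\mu_A,\phi_A)$, it is

$$\begin{pmatrix}Nx_A&b_A\\b_A&-8\end{pmatrix}.$$

This symmetric matrix has negative determinant. Its polar factor is therefore its normalized traceless part,

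$$\begin{pmatrix}\varepsilon_A&\sqrt{1-\varepsilon_A^2}\\\sqrt{1-\varepsilon_A^2}&-\varepsilon_A\end{pmatrix},\qquad \varepsilon_A=\frac{Nx_A+8}{\sqrt{(Nx_A+8)^2+4b_A^2}}.$$

The number $\varepsilon_A$ has the sign of $x_A$ and magnitude $O(1/q)$.

The other summands are restrictions of $B$ and $Y$, so $S(x)$ is nonsingular. The two off-diagonal blocks of $\mathcal O(S(x))$ have exactly the signs in (8). Its diagonal blocks are

$$\mathcal O(B)+\sum_A(\varepsilon_A-x_A)\mu_A\nu_A^\top,\qquad \mathcal O(Y)+\sum_A(1-\varepsilon_A)\phi_A\phi_A^\top. \tag{9}$$

**Step 7: The cells execute one program step.** Multiply the first matrix in (9) by $N$ and use (3).

A plain group changes only the blocks in $A\times A'$, by less than $1/|A|$ per entry. There $\mathcal O(M)$ vanishes and $B_{ij}E_{ij}\ge1$ entrywise. These blocks keep their signs.

The control groups have the effect of replacing $x_a$ in the second sum of (5) by the corresponding $\varepsilon_A$. Call the resulting matrix $\widetilde Q$.

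Every non-padding entry of $\widetilde Q$ has magnitude less than one. To see this, first note that every diagonal entry of $\Pi$ is less than one. A chain coordinate meets at most one $v_j$, which has other nonzero entries. At a rail coordinate, at most $r-1$ gadgets each contribute less than $1/r$, and a control vector contributes at most $1/r$.

Cauchy–Schwarz now bounds the entries of the first tensor term strictly by one. The second term has entries of magnitude at most $1/64$. Their supports are disjoint because $W$ has zero diagonal. By (3), all fixed blocks keep their signs. The free padding blocks remain positive.

It remains to examine the free blocks of a rail. Let $\ell$ be the chain length of its firing gadget of smallest rank. Other firing gadgets at that rail have distinct lengths among $\ell+6,\ell+12,\ldots$. By Lemma 4.2, the leading contribution to each diagonal entry exceeds all other gadget contributions together by at least

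$$\frac{4^{-\ell}}r\Bigl(\frac1{50}-\frac{64}{4095}\Bigr)>\frac{4^{-\ell}}{250r}.$$

Only control rails have an additional term, and its size is $O(1/q)$. At those rails $\ell=O(1)$, so the same gadget still dominates when $k$ is large. Every free block therefore takes the value prescribed by the program.

**Step 8: The reservoir waits.** Suppose all control rails equal $1$. Then $\varepsilon_A$ has a common value $\varepsilon_i\in(0,1)$ on the $i$-th family. Since $\mathcal O(J_q-2I_q)=2J_q/q-I_q$, the reservoir entry of (9) at $(u,v)$ is $q^{-3}\Lambda(u+v)$, where

$$\Lambda(w)=\prod_{j=1}^3\bigl(2-q\mathbf 1_{\{w_j=0\}}\bigr)+\sum_{i=1}^8(1-\varepsilon_i)\bigl(q\mathbf 1_{\{\lambda_i(w)=0\}}-1\bigr). \tag{10}$$

For $w\ne0$, at most two of the $\lambda_i(w)$ vanish. This gives the following bounds.

| Zero coordinates of $w$ | Entry of $Y$ | Bound on $\Lambda(w)$ |
|---|---|---|
| $0$ | $+1$ | $\ge\sum_i\varepsilon_i>0$ |
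| $1$ | $-1$ | $\le4(2-q)+2q<0$ |
| $2$ | $+1$ | $\ge2(q-2)^2-8>0$ |
| $3$ | $-1$ | $\le(2-q)^3+8q<0$ |

The reservoir thus keeps its signs. Write $x(t)$ for the program's state. Together with Steps 6 and 7, this proves $S_t=S(x(t))$ for all $t$ in a negative instance, and for $t\le\tau$ in a positive one.

All these matrices have small nuclear norm. By the triangle inequality,

$$\|S(x)\|_*\le(pN)^{3/2}+2\sum_Ab_A+(3q-4)^3=O(q^3)=O(d).$$

Hence their scores are at most $C_0d^{-1/2}$.

**Step 9: The reservoir responds.** In a positive instance, all control rails equal $-1$ at time $\tau$. Their value of $\varepsilon_A$ changes from some $\varepsilon_+>0$ to some $\varepsilon_-<0$. The earlier values satisfy $\varepsilon_i\le\varepsilon_+$ for every family.

Put $f_i(w)=f(\pi\lambda_i(w))$ for $i\le3$. Consider those $w$ for which every $w_j$ and every $\lambda_i(w)$ is nonzero, and $\pi\lambda_i(w)\ne0$ for $i\le3$. This excludes a fraction at most $11/q+3/k$. By (7), (9) and (10), the new polar entry at such a $w$, multiplied by $q^3$, is

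$$\sum_{i=1}^8\varepsilon_i-(\varepsilon_+-\varepsilon_-)\frac{\sqrt k}{2}(f_1+f_2+f_3).$$

The second term dominates when $\sqrt k>16$. At all these positions, the reservoir $Y'$ of $S_{\tau+1}$ therefore equals $-\operatorname{sign}(f_1+f_2+f_3)$.

We bound its nuclear norm using the test matrix $\Phi(u,v)=(f_1f_2f_3)(u+v)$. Every normalized Fourier coefficient of $f$ has magnitude $k^{-1/2}$, and $\lambda_1,\lambda_2,\lambda_3$ are independent. Consequently,

$$\|\Phi\|_{\mathrm{op}}=q^3k^{-3/2}.$$

For uniform $w$, the signs $f_1,f_2,f_3$ are independent with mean $k^{-1/2}$. Moreover,

$$-\operatorname{sign}(f_1+f_2+f_3)\,f_1f_2f_3=\tfrac12(1-f_1f_2-f_1f_3-f_2f_3).$$

It follows that $\langle Y',\Phi\rangle=q^6(\frac12-O(1/k))\ge q^6/3$. By duality of the nuclear and operator norms,

$$\|S_{\tau+1}\|_*\ge\|Y'\|_*\ge\frac{q^3k^{3/2}}3\ge c_0d^{3/2},$$

because $q=C_1k$ and $d\le2q^3$. Inequality (1) extends this bound to every later round.

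Finally, $C_0$ and $c_0$ depend only on $r$ and $C_1$, and may be taken rational. Increasing the absolute lower bound on $k$ leaves them unchanged and ensures $C_0d^{-1/2}<c_0$. ∎
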